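# A Short Proof for Parameterized Interpolation of Strictly Passive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner, Goyal and Van Dooren reduce a minimal, strictly passive model by projecting it with a right half plane deflating subspace of a shifted pencil. For every positive shift $\xi$ below a critical value, they obtain a tangential interpolant with a port-Hamiltonian realization whose passivity radius is at least $\xi/2$. We give a short, self-contained proof of their theorem. One block elimination in the pencil, followed by one integration, shows that the candidate certificate of passivity is a weighted integral of the shifted spectral density. This gives its symmetry and, by controllability, its definiteness. As in the original proof, the left interpolation conditions require that their nodes are not eigenvalues of the full or the reduced state matrix. An example shows that this requirement cannot be dropped.

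**Keywords:** passive systems, spectral zeros, deflating subspaces, tangential interpolation, passivity radius

**Novelty statement:**

- The certificate is computed directly from the pencil, without the Kalman–Yakubovich–Popov lemma, Riccati equations or Nevanlinna–Pick theory.
- The only analytic tools are Cauchy's theorem and the minimum principle.

## 1 Introduction

This note is about continuous-time models $\mathcal M=\{A,B,C,D\}$ of the form

$$\dot x=Ax+Bu,\qquad y=Cx+Du, \tag{1.1}$$

with $n$ states, $m$ inputs, $m$ outputs and transfer function $Z(s)=C(sI-A)^{-1}B+D$. The task is to replace a strictly passive model by a smaller one that interpolates it and stays passive under perturbations.

Antoulas [1] observed, in the scalar case, that interpolation at spectral zeros preserves passivity. Sorensen [9] recast this as a projection built from a deflating subspace, and Fanizza et al. [4] placed the method within analytic interpolation theory. Benner, Goyal and Van Dooren [3] applied the projection to the shifted models of Mehrmann and Van Dooren [7]. Their main result, [3, Theorem 6], adds a lower bound for the passivity radius of the reduced model.

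The hard step in that result is that the matrix $\hat X=-U^{\mathsf T}V$, formed from a basis of the deflating subspace, is positive definite. In [3], symmetry is derived from a Lyapunov equation and definiteness is quoted from [9]. The properties of the shift and of the passivity radius are taken from [7], which relies on the Kalman–Yakubovich–Popov (KYP) lemma.

Two other routes to definiteness are available. One writes $U=-X_+V$, where $X_+$ is the maximal solution of a Riccati equation, and so needs the existence and definiteness of $X_+$ [10]. The other identifies a Pick matrix and quotes its definiteness, as is done for simple spectral zeros in [2]. Both leave the hard step to a substantial external theorem. Here we do three things:

1. we compute $\hat X$ from the pencil in a few lines, in a form that displays its symmetry and its sign;
2. we deduce all assertions of [3, Theorem 6] without quoting any result on passive systems;
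3. we state the condition on the left interpolation nodes that is implicit in [3], and show that it cannot be omitted.

Several ingredients are borrowed. The representation of a Pick matrix as a weighted integral of a spectral density is classical; see, e.g., [5], [6]. The integral we evaluate is Roberts' formula for the matrix sign function [8]. Once $\hat X\succ0$ is known, our verification of the matrix inequality and of the interpolation conditions condenses the one in [3, Section 3], which builds on [9]. Lemma 2 is the easy half of [7, Corollary 3.6]. What we have not found in the literature is the derivation of Theorem 1 directly from the pencil.

Matrices are real unless stated otherwise. We write $M^{\mathsf T}$ and $M^{\mathsf H}$ for the transpose and the conjugate transpose, and $M\succ0$ ($M\succeq0$) for Hermitian positive (semi-)definiteness. A matrix is *stable* (*antistable*) if its spectrum lies in the open left (right) half plane. Section 2 contains the definitions and two elementary lemmas, Section 3 the integral formula, and Section 4 the main theorem. The example is given in Section 5, and Section 6 concludes.

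## 2 Passive systems and their shifts

The spectral density of $\mathcal M$ is $\Phi(s):=Z^{\mathsf T}(-s)+Z(s)$. On the imaginary axis it equals $Z(\imath\omega)^{\mathsf H}+Z(\imath\omega)$.

**Definition 1.** A real or complex model is *strictly passive* if $A$ is stable and $Z(\imath\omega)^{\mathsf H}+Z(\imath\omega)\succ0$ for all $\omega\in\mathbb R\cup\{\infty\}$.

Of the weaker notion of passivity we only use that strictly passive models are passive. For real $\xi$, define the shifted model

$$\mathcal M_\xi:=\{A_\xi,B,C,D_\xi\},\qquad A_\xi:=A+\tfrac\xi2I,\qquad D_\xi:=D-\tfrac\xi2I .$$

Its transfer function is $Z_\xi(s)=Z(s-\frac\xi2)-\frac\xi2I$, and its spectral density is denoted by $\Phi_\xi$. The critical shift is

$$\Xi:=\sup\{\xi\mid \mathcal M_\xi\text{ is strictly passive}\}.$$

**Lemma 1.** *The model $\mathcal M_\xi$ is strictly passive for every $\xi<\Xi$.*

*Proof.* Choose $\eta>\xi$ such that $\mathcal M_\eta$ is strictly passive. Then $A_\eta$ is stable, and hence so is $A_\xi$. For a unit vector $w\in\mathbb C^m$, the function $2\operatorname{Re}w^{\mathsf H}Z(s)w$ is harmonic on the half plane $\operatorname{Re}s\ge-\eta/2$, continuous at infinity, and at least $\eta$ on the boundary. By the minimum principle it is at least $\eta$ on the whole half plane. On the line $\operatorname{Re}s=-\xi/2$ this reads $\Phi_\xi(\imath\omega)\succeq(\eta-\xi)I$, with $\omega=\infty$ included. $\square$

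For a model $\mathcal M$ and a symmetric matrix $X$, put

$$\mathcal W(X,\mathcal M):=\begin{bmatrix}-A^{\mathsf T}X-XA&C^{\mathsf T}-XB\\ C-B^{\mathsf T}X&D^{\mathsf T}+D\end{bmatrix},\qquad \mathcal K(\mathcal M):=\begin{bmatrix}-A&-B\\ C&D\end{bmatrix}.$$

A matrix $X\succ0$ with $\mathcal W(X,\mathcal M)\succ 0$ is called a *certificate* of strict passivity. The model is *normalized port-Hamiltonian* if $\mathcal W(I,\mathcal M)=\mathcal K(\mathcal M)+\mathcal K(\mathcal M)^{\mathsf T}\succeq0$.

**Definition 2.** The *passivity radius* of $\mathcal M$ is the infimum of $\|\Delta\|$ over all complex perturbations $\Delta$ of $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ that produce a non-passive model. The norm is the spectral or the Frobenius norm.

**Lemma 2.** *If $\mathcal W(I,\mathcal M)\succeq\xi I$ with $\xi>0$, then the passivity radius of $\mathcal M$ is at least $\xi/2$ in both norms.*

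*Proof.* Since $\|\Delta\|_2\le\|\Delta\|_F$, it suffices to consider $\|\Delta\|_2<\xi/2$. Mark the perturbed quantities with a prime. Then $\mathcal K'+\mathcal K'^{\mathsf H}\succ0$. The diagonal blocks show that $A'$ is stable and that $D'+D'^{\mathsf H}\succ0$. For $u\ne0$ and $x:=(\imath\omega I-A')^{-1}B'u$,

$$0<\operatorname{Re}\begin{bmatrix}x\\u\end{bmatrix}^{\mathsf H}\mathcal K'\begin{bmatrix}x\\u\end{bmatrix}=\operatorname{Re}\begin{bmatrix}x\\u\end{bmatrix}^{\mathsf H}\begin{bmatrix}-\imath\omega x\\Z'(\imath\omega)u\end{bmatrix}=\operatorname{Re}u^{\mathsf H}Z'(\imath\omega)u .$$

So the perturbed model is strictly passive. $\square$

## 3 An integral formula for the certificate

The shift plays no role in this section. We consider matrices $U,V\in\mathbb R^{n\times\hat n}$, $W\in\mathbb R^{m\times\hat n}$ and $R\in\mathbb R^{\hat n\times\hat n}$ satisfying

$$\left[\begin{array}{cc|c}0&A-sI&B\\A^{\mathsf T}+sI&0&C^{\mathsf T}\\ \hline B^{\mathsf T}&C&D^{\mathsf T}+D\end{array}\right]\begin{bmatrix}U\\V\\W\end{bmatrix}=\begin{bmatrix}V\\-U\\0\end{bmatrix}(R-sI). \tag{3.1}$$

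If the stacked matrix $[U;V;W]$ has rank $\hat n$, its columns are a basis of an $\hat n$-dimensional deflating subspace of the pencil. Row by row, (3.1) says

$$AV+BW=VR,\qquad A^{\mathsf T}U+C^{\mathsf T}W=-UR,\qquad B^{\mathsf T}U+CV+(D^{\mathsf T}+D)W=0. \tag{3.2}$$

We need one integral. For an antistable matrix $M$,

$$\lim_{L\to\infty}\int_{-L}^{L}(M\pm\imath\omega I)^{-1}\,d\omega=\pi I, \tag{3.3}$$

and for a stable matrix the limit is $-\pi I$. Indeed, for antistable $M$ the resolvent $(M-sI)^{-1}=-s^{-1}I+O(|s|^{-2})$ is analytic for $\operatorname{Re}s\le0$. By Cauchy's theorem, the segment from $-\imath L$ to $\imath L$ may be replaced by the left half circle, over which the integral with respect to $s$ tends to $\imath\pi I$. The other cases follow from $\omega\mapsto-\omega$ and $M\mapsto-M$.

**Theorem 1.** *Let (3.1) hold with $A$ stable and $R$ antistable, and put $F(s):=W(R-sI)^{-1}$. Then $\hat X:=-U^{\mathsf T}V$ is symmetric and*

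$$\hat X=\frac1{2\pi}\int_{-\infty}^{\infty}F(\imath\omega)^{\mathsf H}\,\Phi(\imath\omega)\,F(\imath\omega)\,d\omega. \tag{3.4}$$

*If, in addition, $\mathcal M$ is strictly passive, $(A,B)$ is controllable and $[U;V;W]$ has rank $\hat n$, then $\hat X\succ0$.*

*Proof.* Fix $s=\imath\omega$ and set

$$P:=\begin{bmatrix}0&A-sI\\A^{\mathsf T}+sI&0\end{bmatrix},\quad Q:=\begin{bmatrix}B\\C^{\mathsf T}\end{bmatrix},\quad E:=\begin{bmatrix}V\\-U\end{bmatrix},\quad H:=\begin{bmatrix}U\\V\end{bmatrix}(R-sI)^{-1}.$$

The matrix $P$ is Hermitian and invertible, and $\Phi=D^{\mathsf T}+D-Q^{\mathsf T}P^{-1}Q$. Multiplying (3.1) on the right by $(R-sI)^{-1}$ gives

$$PH+QF=E,\qquad Q^{\mathsf T}H+(D^{\mathsf T}+D)F=0 .$$

Eliminating $H$ yields $\Phi F=-Q^{\mathsf T}P^{-1}E$. Since $-QF=PH-E$, we obtain

$$\begin{aligned}F^{\mathsf H}\Phi F&=(PH-E)^{\mathsf H}P^{-1}E=H^{\mathsf H}E-E^{\mathsf T}P^{-1}E\\&=(R^{\mathsf T}+sI)^{-1}(U^{\mathsf T}V-V^{\mathsf T}U)+U^{\mathsf T}(A-sI)^{-1}V+V^{\mathsf T}(A^{\mathsf T}+sI)^{-1}U .\end{aligned}$$

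The left-hand side is $O(\omega^{-2})$, hence integrable. By (3.3), its integral equals

$$\pi(U^{\mathsf T}V-V^{\mathsf T}U)-\pi U^{\mathsf T}V-\pi V^{\mathsf T}U=2\pi\hat X^{\mathsf T}.$$

The integrand is Hermitian, so the real matrix $\hat X^{\mathsf T}$ is symmetric. This proves (3.4).

Under the additional assumptions, (3.4) gives $\hat X\succeq0$. Suppose that $z^{\mathsf T}\hat Xz=0$ for some real $z\neq0$. Then $F(\imath\omega)z=0$ for all $\omega$, and expansion at infinity gives $WR^kz=0$ for all $k\ge0$. The complex span of the vectors $R^kz$ contains an eigenvector $r$ of $R$. Thus $Rr=\sigma r$ with $\operatorname{Re}\sigma>0$, and $Wr=0$.

The first equation in (3.2) now gives $AVr=\sigma Vr$, so $Vr=0$ because $A$ is stable. The other two give $A^{\mathsf T}Ur=-\sigma Ur$ and $B^{\mathsf T}Ur=0$, so $Ur=0$ by controllability. This contradicts the rank assumption. $\square$

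## 4 The parameterized interpolation theorem

We now apply Theorem 1 to a shifted model. The following statement is [3, Theorem 6], with the subscript $\xi$ dropped from $U$, $V$, $W$, $R$ and $\hat X$, and with the condition on the left nodes written out.

**Theorem 2.** *Let $\mathcal M$ be minimal and strictly passive, and let $0<\xi<\Xi$. Let $[U;V;W]$ have rank $\hat n$ and satisfy (3.1) for the shifted model $\mathcal M_\xi$, with $R$ antistable. Then the following hold.*

*(i) The matrices $U$ and $V$ have rank $\hat n$, and $\hat X:=-U^{\mathsf T}V$ is symmetric and positive definite.*

*(ii) The reduced model*

$$\hat{\mathcal M}=\{\hat A,\hat B,\hat C,\hat D\}:=\{(U^{\mathsf T}V)^{-1}U^{\mathsf T}AV,\ (U^{\mathsf T}V)^{-1}U^{\mathsf T}B,\ CV,\ D\}$$

*satisfies $\mathcal W(\hat X,\hat{\mathcal M})\succeq\xi\operatorname{diag}(\hat X,I_m)\succ0$.*

*(iii) Its transfer function satisfies $\hat Z(\infty)=Z(\infty)=D$ and, for every eigenpair $(\sigma,r)$ of $R$,*

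$$Z(\sigma-\tfrac\xi2)\,Wr=\hat Z(\sigma-\tfrac\xi2)\,Wr .$$

*If $-\sigma-\frac\xi2$ is an eigenvalue of neither $A$ nor $\hat A$, so that both resolvents exist there, then also*

$$r^{\mathsf T}W^{\mathsf T}Z(-\sigma-\tfrac\xi2)=r^{\mathsf T}W^{\mathsf T}\hat Z(-\sigma-\tfrac\xi2).$$

*(iv) If $\hat X=T^{\mathsf T}T$ with $T$ square, then $\hat{\mathcal M}_T:=\{T\hat AT^{-1},T\hat B,\hat CT^{-1},D\}$ is a normalized port-Hamiltonian realization of $\hat Z$ with passivity radius at least $\xi/2$.*

*Proof.* (i) By Lemma 1, $\mathcal M_\xi$ is strictly passive, and the shift does not affect controllability. Theorem 1 gives $\hat X=\hat X^{\mathsf T}\succ0$, which forces $U$ and $V$ to have rank $\hat n$.

(ii) Take the equations (3.2) for $\mathcal M_\xi$. Multiply the first on the left by $(U^{\mathsf T}V)^{-1}U^{\mathsf T}$ and the second by $V^{\mathsf T}$. Since $U^{\mathsf T}A_\xi V=-\hat X\hat A_\xi$ and $U^{\mathsf T}B=-\hat X\hat B$, the three equations become

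$$\hat A_\xi+\hat BW=R,\qquad-\hat A_\xi^{\mathsf T}\hat X+\hat C^{\mathsf T}W=\hat XR,\qquad-\hat B^{\mathsf T}\hat X+\hat C+(D_\xi^{\mathsf T}+D_\xi)W=0. \tag{4.1}$$

In other words, $\hat{\mathcal M}_\xi$ satisfies (3.2) with $(-\hat X,I,W)$ in place of $(U,V,W)$.

Subtracting $\hat X$ times the first equation from the second, and keeping the third, gives $\mathcal W(\hat X,\hat{\mathcal M}_\xi)\left[\begin{smallmatrix}I\\W\end{smallmatrix}\right]=0$. This relation determines the symmetric matrix $\mathcal W(\hat X,\hat{\mathcal M}_\xi)$ from its trailing block $D_\xi^{\mathsf T}+D_\xi\succ0$, and we get

$$\mathcal W(\hat X,\hat{\mathcal M})-\xi\operatorname{diag}(\hat X,I)=\mathcal W(\hat X,\hat{\mathcal M}_\xi)=\begin{bmatrix}-W^{\mathsf T}\\I\end{bmatrix}(D_\xi^{\mathsf T}+D_\xi)\begin{bmatrix}-W&I\end{bmatrix}\succeq0. \tag{4.2}$$

(iii) The condition at infinity holds because $\hat D=D$. The leading block of (4.2) gives $\hat X\hat A_\xi+\hat A_\xi^{\mathsf T}\hat X\preceq0$. As $\hat X\succ0$ and $\operatorname{Re}\sigma>0$, the number $\sigma$ is not an eigenvalue of $\hat A_\xi$. It is not an eigenvalue of the stable matrix $A_\xi$ either.

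Put $y:=(\hat C+D_\xi W)r$. The first equation of (3.2) for $\mathcal M_\xi$ gives $Vr=(\sigma I-A_\xi)^{-1}BWr$, and therefore

$$Z_\xi(\sigma)Wr=CVr+D_\xi Wr=y .$$

If $-\sigma$ is not an eigenvalue of $A_\xi$, the second gives $Ur=(-\sigma I-A_\xi^{\mathsf T})^{-1}C^{\mathsf T}Wr$. The third then yields

$$Z_\xi^{\mathsf T}(-\sigma)Wr=B^{\mathsf T}Ur+D_\xi^{\mathsf T}Wr=-y .$$

By (4.1), the same computation applies to $\hat{\mathcal M}_\xi$ and produces the same vectors $y$ and $-y$. The claims follow because $Z_\xi(s)-\hat Z_\xi(s)=Z(s-\frac\xi2)-\hat Z(s-\frac\xi2)$.

(iv) A congruence with $\operatorname{diag}(T^{-1},I)$ turns (ii) into $\mathcal W(I,\hat{\mathcal M}_T)\succeq\xi I$, so Lemma 2 applies. Splitting into skew-symmetric and symmetric parts,

$$\mathcal K(\hat{\mathcal M}_T)=\begin{bmatrix}-\hat J&-\hat G\\\hat G^{\mathsf T}&\hat N\end{bmatrix}+\begin{bmatrix}\hat R&\hat P\\\hat P^{\mathsf T}&\hat S\end{bmatrix},$$

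gives the usual form $\hat{\mathcal M}_T=\{\hat J-\hat R,\ \hat G-\hat P,\ (\hat G+\hat P)^{\mathsf T},\ \hat N+\hat S\}$. $\square$

**Remark 1.** The proof does not use observability, and $R$ may have multiple or defective eigenvalues. Formula (3.4) also holds for shifts beyond $\Xi$ as long as $A_\xi$ is stable. For such shifts, which are explored in [3], it shows that $\hat X\succ0$ exactly when the weighted integral of $\Phi_\xi$ is positive definite.

**Remark 2.** The condition on the left nodes in (iii) is not stated in [3]. It is used there, however, when the Schur complements of the full and reduced pencils are evaluated at the spectral zeros in the proof of [3, Theorem 5]. In terms of system matrices, left interpolation holds with no condition at all. For $\mu:=-\sigma-\frac\xi2$, the last two equations of (3.2) for $\mathcal M_\xi$ and of (4.1) give

$$r^{\mathsf T}\begin{bmatrix}U^{\mathsf T}&W^{\mathsf T}\end{bmatrix}\begin{bmatrix}A-\mu I&B\\C&D\end{bmatrix}=\begin{bmatrix}0&\ell\end{bmatrix},\qquad r^{\mathsf T}\begin{bmatrix}-\hat X&W^{\mathsf T}\end{bmatrix}\begin{bmatrix}\hat A-\mu I&\hat B\\\hat C&D\end{bmatrix}=\begin{bmatrix}0&\ell\end{bmatrix},$$

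with the same row vector $\ell=\frac\xi2r^{\mathsf T}W^{\mathsf T}-y^{\mathsf T}$.

## 5 An example

If a left node is an eigenvalue of $A$, then by minimality it is a pole of $Z$, and $Z$ has no value there. If it is an eigenvalue of $\hat A$, both transfer functions can have values there and yet disagree. To see this, take the minimal model

$$A=\begin{bmatrix}-3&0\\0&-4\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}-6&8\end{bmatrix},\quad D=2,\qquad Z(s)=2+\frac{2s}{(s+3)(s+4)} .$$

On the line $\operatorname{Re}s=-5/4$ we have $|s|\le|s+3|$ and $|s+4|\ge11/4$, so $\operatorname{Re}Z(s)\ge14/11>5/4$. Hence $\Xi\ge5/2$, and $\mathcal M$ is strictly passive by Lemma 1. For $\xi=2$, the equations (3.2) for $\mathcal M_\xi$ hold with

$$U=\begin{bmatrix}-6\\4\end{bmatrix},\qquad V=\begin{bmatrix}1/3\\1/4\end{bmatrix},\qquad W=1,\qquad R=1 .$$

This gives $\hat X=1$ and $\hat{\mathcal M}=\{-2,2,0,2\}$, so that $\hat Z\equiv2$.

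As Theorem 2 asserts, $\mathcal W(\hat X,\hat{\mathcal M})=\left[\begin{smallmatrix}4&-2\\-2&4\end{smallmatrix}\right]\succeq2I$, and $Z(0)=2=\hat Z(0)$ at the right node. The left node $-2$ is the eigenvalue of $\hat A$, and there

$$Z(-2)=0\neq2=\hat Z(-2).$$

The condition in Theorem 2(iii) therefore cannot be removed.

## 6 Concluding remarks

We have reproved the parameterized interpolation theorem of [3] from first principles. Its hard step reduces to formula (3.4), which comes from eliminating the state block of the pencil and integrating three resolvents. The matrix inequality and the interpolation conditions then follow from the fact that the reduced model satisfies the same three equations as the full one.
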